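# Paired Folding Networks: Approximating Elementary and Semialgebraic Functions with Θ(log 1/ε) ReLU Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that ReLU networks approximate the sine, the exponential and the usual elementary activation functions to error $\varepsilon$ with $\Theta(\log(1/\varepsilon))$ weights. The same bound holds, in any fixed dimension, for every continuous function on a cube that is not piecewise linear and can be defined from arithmetic, order, and $\exp$ and $\sin$ on bounded intervals. This includes semialgebraic functions, with or without singularities. The networks have bounded width and bounded weights. We use the result to determine the cost of converting smooth networks into ReLU networks. For arbitrary analytic functions of one variable we come within a factor $\log\log(1/\varepsilon)$ of the lower bound.

## 1 Introduction

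Much of the approximation theory of deep networks rests on one fact: a ReLU network can multiply two numbers to error $\varepsilon$ with $O(\log(1/\varepsilon))$ weights (Yarotsky, 2017). Other functions are usually expanded into polynomials, which the network then evaluates. This method has two costs:

1. the degree grows with the accuracy, so even $\cos x$ and $e^x$ take order $\log^2(1/\varepsilon)$ weights; and
2. the exponent grows again when the target has several variables or has singularities.

The known lower bound for these targets is only of order $\log(1/\varepsilon)$. The gap has been present since the work of Liang and Srikant (2017). It carries over to constructions that contain a sinusoid, a Gaussian, a sigmoid or a division.

This paper closes the gap. Our main theorem shows that the lower bound is attained by every continuous function defined from arithmetic and from exponentials and sines of bounded arguments. The definition may be implicit, or may involve optimisation. As an application, we show that replacing a smooth elementary activation by ReLUs costs $\Theta(\log(1/\varepsilon))$ weights per unit.

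## 2 Related Work

Write $n=\log_2(1/\varepsilon)$. Counting linear regions shows that a curved function needs $\Omega(n)$ neurons (Liang and Srikant, 2017; Safran and Shamir, 2017; Yarotsky, 2017). Matching upper bounds are known for polynomials. They are also known for the Euclidean norm, which can be computed by reflections that repeatedly halve an angle. Ben-Tal and Nemirovski (2001) used such reflections in linear programs, and McCane and Szymanski (2017) built them into ReLU networks.

The published bounds for other targets are larger. Liang and Srikant (2017) obtain $O(n^2)$ for sufficiently smooth functions of one variable. Elbrächter et al. (2021) obtain $O(n^2)$ for cosines and Gaussians, with bounded width and weights. Telgarsky (2017) obtains $O(n^3)$ for rational functions. For analytic functions of $d$ variables, Opschoor et al. (2022) obtain $O(n^{d+1})$. More recently, Lai et al. (2026) give joint width and depth rates for analytic functions, and Li et al. (2026) study an architecture with an added height dimension. Both proceed through polynomials. For elementary functions away from their singularities, one can also derive $O(n\log n)$ by running the algorithms of Brent (1976) with Yarotsky's multiplier. We know of no earlier $O(n)$ bound for the sine or the exponential, or for general semialgebraic functions.

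Our proof uses several existing ideas. The basic recurrence is a continuous relative of the CORDIC algorithm (Volder, 1959; Walther, 1971), with sign tests replaced by range-halving folds of the kind described above. Doubling the precision along a Newton iteration is classical (Brent, 1976). Lu et al. (2021) use a median of shifted copies to remove a thin set of bad inputs. To pass from explicit formulas to general definitions we use a theorem of Nowak (2009). What we add is a fold that carries coefficients along with its argument, and a proof that the analytic functions of logarithmic network size satisfy the hypotheses of Nowak's theorem.

Section 3 contains the approximation results. Section 4 applies them to smooth networks and kernel machines.

## 3 Theory

### 3.1 Context and Notation

Let $\sigma(z)=\max(0,z)$. Errors are measured in the supremum norm, and the number of weights means the number of nonzero weights and biases. Our upper bounds use ordinary layered networks. Our lower bounds allow any acyclic architecture and any real weights.

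A family of networks is *narrow* if its width and the magnitudes of its weights are bounded independently of the accuracy. A narrow network of depth $L$ has $O(L)$ weights. A map on a compact set is *fast* if, for every $n\ge1$, a narrow network of depth $O(n)$ approximates it within $2^{-n}$.

A function is *tame* if its graph is described by a first-order formula over $\mathbb R$ that uses real constants, $+$, $\times$, $<$, and the restrictions of $\exp$ and $\sin$ to $[-1,1]$. These are the functions definable in the restricted elementary structure of van den Dries (1988). They include:

- all semialgebraic functions, such as rational functions, roots, singular values and distances to algebraic sets;
- $\exp$, $\sin$, $\cos$, $\arctan$ and $\ln$ on compact intervals in their domains; and
- anything obtained from tame functions by composition, by taking a supremum or infimum over a tame family, or by taking the unique solution of a tame system of equations or optimisation problem.

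Networks compute the identity, $|x|$, and the maximum, minimum and median of a fixed number of values exactly. They also compute the coordinatewise clamp $\pi_B$ onto a box $B$. By repeated doubling, a narrow network of depth $O(p)$ can generate, or multiply by, any constant of magnitude at most $2^p$.

**Composition rule.** Consider a computation with a fixed number of steps. Suppose each step applies a map that is $2^{O(p)}$-Lipschitz on a box with corners of magnitude $2^{O(p)}$. Suppose also that, for every $q\ge p$, a narrow network of depth $O(q)$ approximates this map on its box within $2^{-q}$. Then a narrow network of depth $O(p)$ gives the result within $2^{-p}$ at every input whose exact intermediate values lie in the boxes.

To see this, clamp the arguments of each step to its box, which does not increase their errors. The final error is at most $2^{O(p)}2^{-q}$, so we take $q$ to be a large multiple of $p$.

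### 3.2 The Lower Bound

We first record the region-counting bound in the form we need.

**Lemma 1 (Curvature needs neurons).** *Let $f$ be $C^2$ on a cube of side $\ell$ in $\mathbb R^N$, with $\nabla^2f\succeq cI$ throughout or $\nabla^2f\preceq-cI$ throughout, where $c>0$. A ReLU network within $\varepsilon$ of $f$ has at least*
$$\frac N2\log_2\frac{c\ell^2}{16\varepsilon}$$
*neurons.*

*Proof.* The activation patterns of $U$ neurons partition the cube into at most $2^U$ convex sets, and the network is affine on each. If $x$ and $y$ lie in the same set, then
$$\frac c8\|x-y\|^2\le\left|\frac{f(x)+f(y)}2-f\Big(\frac{x+y}2\Big)\right|\le2\varepsilon .$$
Each set therefore has volume at most $(4\sqrt{\varepsilon/c})^N$. The volumes sum to $\ell^N$. ∎

### 3.3 Paired Folding Networks

The aim of this section and the next is the following theorem.

**Theorem 1.** *Let $f:[-1,1]^d\to\mathbb R$ be continuous and tame. There is a constant $C$ such that, for every $0<\varepsilon\le1/2$, some ReLU network of width at most $C$, depth at most $C\log_2(1/\varepsilon)$ and weights of magnitude at most $C$ approximates $f$ within $\varepsilon$. Unless $f$ is piecewise linear, every ReLU network within $\varepsilon$ of $f$ has at least $\frac12\log_2(1/\varepsilon)-C$ neurons.*

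We begin with expressions $aE(t)+bS(t)$, where $E$ is even and $S$ is odd. Replacing $t$ by $|t|$ halves the range of $t$. The value is preserved if we also replace $b$ by $\operatorname{sgn}(t)\,b$. This second operation is discontinuous, but only at $t=0$, where $b$ has no effect on the value. A continuous substitute is therefore enough. We use
$$s(t,b)=\tfrac12\big(|t+b|-|t-b|\big)=\operatorname{sgn}(t)\operatorname{sgn}(b)\min(|t|,|b|),$$
which is known in coding theory as the min-sum rule.

**Lemma 2 (Paired fold).** *We have $|s(t,b)|\le|b|$. If $S$ is odd and $M$-Lipschitz on $[-1,1]$, then for $|t|\le1$,*
$$\big|\,bS(t)-s(t,b)S(|t|)\,\big|\le Mb^2 .$$

*Proof.* The first claim is immediate. The left side of the second equals $|S(t)|\,\sigma(|b|-|t|)$. This vanishes unless $|t|<|b|$, and then it is at most $M|t||b|\le Mb^2$. ∎

The error is quadratic in the coefficients, while the value is linear in them. We can therefore make the relative error small by scaling the coefficients down at the input and scaling the result up at the output.

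**Lemma 3 (Products, sinusoids and exponentials).** *Networks of width 8, depth $O(n)$ and weights bounded by an absolute constant approximate each of the following within $2^{-n}$:*

1. *$xy$ for $|x|,|y|\le2^n$;*
2. *$\cos x$ and $\sin x$ for $|x|\le2^n$;*
3. *$e^x$ for $|x|\le n$.*

*Proof.* Let $\lambda\ge1$, and take one row of the following table, with $\lambda=1$ in the first row.

| $E(t)$ | $S(t)$ | $T_h(a,b)$ | $\mu$ |
|---|---|---|---|
| $1$ | $t$ | $(a+hb,\ b)$ | $1$ |
| $\cos\lambda t$ | $\sin\lambda t$ | $(aE(h)+bS(h),\ -aS(h)+bE(h))$ | $0$ |
| $\cosh\lambda t$ | $\sinh\lambda t$ | $(aE(h)+bS(h),\ aS(h)+bE(h))$ | $\lambda$ |

If $(a',b')=T_h(a,b)$, the addition formulas give
$$aE(t+h)+bS(t+h)=a'E(t)+b'S(t). \tag{1}$$
Also $T_hT_{h'}=T_{h+h'}$, and $\|T_h\|_2\le e^{\mu h}$ for $h\ge0$. Both $E$ and $S$ are $M$-Lipschitz on $[-1,1]$ with $M=\lambda e^\mu$.

Suppose $|t|\le1$ and $a^2+b^2\le1$. Fix an integer $m\ge1$ and put $\eta=2^{-m}$. Start from $t_0=t$ and $(a_0,b_0)=\eta(a,b)$. For $k=1,\dots,m$, set
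$$t_k=|t_{k-1}|-2^{-k},\qquad (a_k,b_k)=T_{2^{-k}}\big(a_{k-1},\,s(t_{k-1},b_{k-1})\big).$$
By induction, $|t_k|\le2^{-k}$. Since $\sum_k 2^{-k}\le1$, we also have $\|(a_k,b_k)\|\le\eta e^\mu$.

Let $V_k=a_kE(t_k)+b_kS(t_k)$. By (1) and the evenness of $E$,
$$V_k=a_{k-1}E(t_{k-1})+s(t_{k-1},b_{k-1})\,S(|t_{k-1}|).$$
Lemma 2 then gives $|V_k-V_{k-1}|\le M\eta^2e^{2\mu}$. Since $E(0)=1$ and $S(0)=0$, we have $|V_m-a_m|\le2M\eta^2e^\mu$. Summing these errors and dividing by $\eta$,
$$\big|\,2^ma_m-aE(t)-bS(t)\,\big|\le(m+2)\,\lambda e^{3\mu}\,2^{-m}. \tag{2}$$

One step uses the eight neurons $\sigma(\pm t)$, $\sigma(\pm a)$, $\sigma(\pm(t+b))$ and $\sigma(\pm(t-b))$. When $\mu h>1$, we apply $T_h$ as $\lceil\mu h\rceil$ equal factors, each of norm at most $e$. This keeps the weights bounded and adds at most $\mu$ layers in total. The final factor $2^m$ takes $m$ doubling layers.

For the three claims, use the three rows with $\lambda=1$, $2^n$ and $n$ respectively, and rescale the inputs and output by factors $2^{\pm O(n)}$. By (2), $m=O(n)$ suffices in each case. ∎

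In particular, sums and products of fast functions are fast.

### 3.4 From Folds to Tame Functions

The next lemma lets us solve equations. Only the last iterations need full accuracy, so the total depth is a geometric sum.

**Lemma 4 (Newton iteration).** *Let $K$ be compact, let $B\subset\mathbb R^m$ be a box, and let $T:K\times B\to\mathbb R^m$ be fast. Let $\psi:K\to\mathbb R^m$ and $A\ge1$. Suppose that whenever $x\in K$ and $\|y-\psi(x)\|\le1/(4A)$, we have $y\in B$ and*
$$\|T(x,y)-\psi(x)\|\le A\|y-\psi(x)\|^2 .$$
*If one point $y_0$ satisfies $\|y_0-\psi(x)\|\le1/(4A)$ for all $x\in K$, then $\psi$ is fast.*

*Proof.* Compute $y_{k+1}$ by approximating $T(x,y_k)$ within Euclidean distance $2^{-2^{k+1}-2}/A$. This takes depth $O(2^k)$. The quantities $\delta_k=A\|y_k-\psi(x)\|$ satisfy $\delta_0\le1/4$ and
$$\delta_{k+1}\le\delta_k^2+2^{-2^{k+1}-2}.$$
By induction, $\delta_k\le2^{-2^k-1}$. After $\lceil\log_2n\rceil$ iterations the error is below $2^{-n}$ and the total depth is $O(n)$. Only $x$ and $y_k$ pass between stages, so the network is narrow. ∎

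**Lemma 5 (Logarithms and powers).** *Fix $\alpha\in\mathbb R$. Narrow networks of depth $O(n)$ approximate $\ln x$ and $x^\alpha$ within $2^{-n}$ on $[2^{-n},2^n]$.*

*Proof.* First consider $K=[1,5/4]$. The map $T(x,y)=y-1+xe^{-y}$ is fast on $K\times[-1,1]$ by Lemma 3. With $z=y-\ln x$ and $|z|\le1/4$,
$$|T(x,y)-\ln x|=|e^{-z}-1+z|\le z^2 .$$
Lemma 4 with $A=1$ and $y_0=0$ shows that $\ln$ is fast on $K$.

For general $x$, define
$$\ell(x)=(\ln2)\sum_{k=1}^{2n}\Big(\pi_{[0,1]}\big(2^{k-n}x-1\big)-\tfrac12\Big).$$
A narrow network of depth $O(n)$ computes $\ell$ exactly, by repeatedly doubling a copy of $2^{-n}x$ and keeping a running sum. If $x=2^j(1+u)$ with $j$ an integer and $0\le u<1$, then $\ell(x)=(j+u)\ln2$. Hence $xe^{-\ell(x)}=(1+u)2^{-u}\in K$. Now apply Lemma 3 and the composition rule to
$$\ln x=\ell(x)+\ln\big(xe^{-\ell(x)}\big),\qquad x^\alpha=e^{\alpha\ln x}.\qquad∎$$

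For an open set $U\subseteq\mathbb R^m$, let $\mathcal Q(U)$ consist of the real analytic functions on $U$ that are fast on some closed cube centred at each point of $U$. The definition is local, so $\mathcal Q$ is a sheaf. It contains $\exp$ and $\sin$ by Lemma 3.

**Lemma 6 (Closure).** *Each $\mathcal Q(U)$ is an algebra that contains the polynomials and the reciprocal of each of its nowhere vanishing members. Moreover:*

1. *$\mathcal Q$ is closed under composition;*
2. *$\mathcal Q$ is closed under partial differentiation;*
3. *a local inverse of a $\mathcal Q$-map with invertible Jacobian is a $\mathcal Q$-map;*
4. *if $f\in\mathcal Q(U)$ vanishes where $x_i=a$, then $f=(x_i-a)g$ with $g\in\mathcal Q(U)$;*
5. *a $\mathcal Q$-function defined near $[-1,1]^m$ is fast on all of $[-1,1]^m$.*

*Proof.* All these operations preserve analyticity, so only fastness needs checking. Analytic functions are locally Lipschitz. The opening statement and part 1 therefore follow from Lemmas 3 and 5 and the composition rule.

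For part 2, put $h=2^{-n}$. On a small cube,
$$\partial_if(x)=\frac{f(x+he_i)-f(x)}h+O(h).$$
Evaluate $f$ within $h^2$, and divide by $h$ with $n$ doubling layers.

For part 3, let $\psi$ be the local inverse of $\varphi$ near $x_0=\varphi(y_0)$. By part 2 and Cramer's rule,
$$T(x,y)=y-D\varphi(y)^{-1}\big(\varphi(y)-x\big)$$
is fast on a product $K\times B$ of small cubes centred at $x_0$ and $y_0$. Taylor's theorem gives the quadratic estimate of Lemma 4 for some $A$. Enlarging $A$ and then shrinking $K$ gives the remaining hypotheses.

For part 4, again put $h=2^{-n}$. At points $z$ of a small cube with $|z_i-a|\ge h$, we have
$$g(z)=f(z)\,(z_i-a)\,\big((z_i-a)^2\big)^{-1}.$$
Lemmas 3 and 5 and the composition rule evaluate this within $h$ in depth $O(n)$. Run that network at $x-2he_i$, $x$ and $x+2he_i$. At least two of these points satisfy $|z_i-a|\ge h$. Since $g$ is locally Lipschitz, the median of the three outputs is $g(x)+O(h)$.

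For part 5, call the function $F$. Take the tensor product hat functions $\phi_j$ of a grid on the cube, and let $B_j$ be their supports within the cube. By compactness, if the grid is fine enough then $F$ is fast on every $B_j$. So $F=\sum_j\phi_j\cdot(F\circ\pi_{B_j})$ is a finite sum of products of fast functions. ∎

A *restricted $\mathcal Q$-function* agrees on $[-1,1]^m$ with a $\mathcal Q$-function defined near that cube, and is zero elsewhere. A *term* is a finite expression built from coordinates, real constants, $+$, $\times$, restricted $\mathcal Q$-functions, the roots $\sigma(u)^{1/k}$, and the reciprocal $u^{-1}$ with the convention $0^{-1}=0$. We use the following published result. A more general version is due to Rolin and Servi (2015).

**Lemma 7 (Nowak, 2009).** *Let $\mathcal Q$ be a family of sheaves of local algebras of smooth functions on the spaces $\mathbb R^m$. Suppose it contains the polynomials, has properties 1–4 of Lemma 6, and is quasianalytic, meaning that a germ with zero Taylor series is zero. In the real field expanded by the restricted $\mathcal Q$-functions:*

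- *every definable set is a finite Boolean combination of sets $\{\tau>0\}$, with $\tau$ a term; and*
- *every definable function agrees with a term on each part of some finite definable partition of its domain.*

Our $\mathcal Q$ consists of analytic functions, so Lemma 6 supplies all the hypotheses. The indicator of $\{\tau>0\}$ is the term $\sigma(\tau)^{1/2}\big(\sigma(\tau)^{1/2}\big)^{-1}$. It follows that every tame function on $\mathbb R^d$ equals a single term.

A term for a continuous function may have subterms that jump or blow up. The proof of the theorem avoids these places by moving the input slightly. It uses three standard facts, (F1)–(F3), which are stated in Appendix A.

**Proof of Theorem 1.** Extend $f$ to $\mathbb R^d$ by clamping its argument to the cube. The extension is tame and uniformly continuous. Write it as a term $\tau$.

*Step 1: evaluation at good points.* For $0<\gamma\le1$, call $x$ *$\gamma$-good* if every subterm $u$ of $\tau$ satisfies both of the following:

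- $|u(x)|\le1/\gamma$;
- for each $c\in\{-1,0,1\}$, either $u(x)=c$ or $|u(x)-c|\ge\gamma$.

Replace the reciprocals, roots and restricted functions in $\tau$ by, respectively,
$$u\max(u^2,\gamma^2)^{-1},\qquad \sigma(u)\max(u,\gamma)^{1/k-1},\qquad F(\pi u)\,\sigma\!\Big(1-\frac{\|u-\pi u\|_\infty}{\gamma}\Big),$$
where $\pi$ clamps to $[-1,1]^m$. At a $\gamma$-good point these replacements change no value.

Take $\gamma=2^{-p}$. The new expression has a fixed number of steps. Each is an exact piecewise linear operation or is covered by Lemma 3, Lemma 5 or Lemma 6(5). At good points the arguments lie in boxes with corners of magnitude $2^{O(p)}$, on which the steps are $2^{O(p)}$-Lipschitz. The composition rule gives a narrow network $g_p$ of depth $O(p)$ with
$$|g_p(x)-f(x)|\le2^{-p}\quad\text{at every $2^{-p}$-good point }x. \tag{3}$$

*Step 2: most shifts are good.* Let $\rho(x)$ be the largest $\gamma$ for which $x$ is $\gamma$-good. This function is definable and everywhere positive. By (F1), it is continuous outside a closed definable set $Z$ of dimension less than $d$. By (F2), there are a unit vector $v$ and an integer $r\ge1$ such that every line parallel to $v$ meets $Z$ in at most $r$ points. For $t>0$, put
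$$\nu(t)=\inf_{x\in[-1,1]^d}\ \operatorname*{median}_{0\le i\le2r}\ \rho(x+itv).$$

Fix $t$ and $x$. At least $r+1$ of the points $x+itv$ lie outside $Z$, and $\rho$ is bounded away from zero near each of them. So the median is bounded away from zero near $x$. Compactness gives $\nu(t)>0$.

The function $\nu$ is definable, so (F3) gives an integer $a\ge1$ with $\nu(t)\ge t^a$ for small $t$. The modulus of continuity $\omega$ of $f$ is definable and tends to zero. So (F3) also gives $0<b\le1$ with $\omega(t)\le t^b$ for small $t$.

*Step 3: the network.* For large $n$, let $t=2^{-n}$ and $p=an$, and define
$$g(x)=\operatorname*{median}_{0\le i\le2r}\ g_p(x+itv).$$
This is a narrow network of depth $O(n)$. For every $x$ in the cube, at least $r+1$ of the shifted points are $2^{-p}$-good. By (3), their outputs lie within
$$2^{-p}+\omega(2rt)=O(2^{-bn})$$
of $f(x)$. The median lies in the same interval. Taking $n=O(\log(1/\varepsilon))$ proves the upper bound.

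*Step 4: the lower bound.* By (F1), $f$ is $C^2$ on finitely many connected open sets whose union is dense in the cube. Suppose its Hessian vanishes on all of them. Then, by continuity, $f$ agrees at every point with one of finitely many affine functions, so it is piecewise linear. Otherwise the second derivative of $f$ along some segment is bounded away from zero. Restrict the network to that segment and apply Lemma 1 with $N=1$. ∎

**Corollary 1 (Semialgebraic functions).** *A continuous semialgebraic function on a cube is either piecewise linear or has optimal ReLU network size $\Theta(\log(1/\varepsilon))$. In particular, this is the optimal size for every non-affine rational function whose denominator does not vanish on the cube.*

### 3.5 General Analytic Functions

Paired folds also apply to functions that have no addition formula. We write the target as a sum of exponentials and fold all the summands together. As the range of the argument shrinks, fewer frequencies are needed.

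**Theorem 2.** *Every real analytic function on a neighbourhood of $[-1,1]$ can be approximated on $[-1,1]$ within $\varepsilon$ by a ReLU network with $O\big(\log(1/\varepsilon)\log\log(1/\varepsilon)\big)$ weights, as $\varepsilon\to0$.*

The proof is in Appendix B. These networks are not narrow. The theorem improves the $O(\log^2(1/\varepsilon))$ bound, and by Lemma 1 it is optimal up to the $\log\log$ factor for every non-affine target.

## 4 Converting Smooth Networks and Kernel Machines

Theorem 1 applies on a bounded domain to any fixed model built from elementary activations, softmax attention and regularised layer normalisation. Its constant depends on the model. Here we make that dependence explicit in two common cases.

Let $\mathcal A$ consist of $\tanh$, the logistic sigmoid, softplus, ELU, SiLU and $e^{-t^2}$.

**Theorem 3.** *Consider a network with $W$ weights and $N$ hidden units in $L$ layers, with activations from $\mathcal A$ and an affine output. Suppose the incoming weights of each unit and of the output have $\ell_1$ norm at most $B\ge1$. For $0<\varepsilon\le1/2$, a ReLU network with*
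$$O\big(W+N\log(1/\varepsilon)+NL\log(2B)\big)$$
*weights approximates it within $\varepsilon$ on the whole input space. The implied constant is absolute. For each activation in $\mathcal A$ and each $N$, some one-hidden-layer network with $N$ units needs $\Omega(N\log(1/\varepsilon))$ ReLU neurons whenever $\varepsilon$ is below an absolute constant.*

*Proof.* Let $H(u)=e^{-u}$ for $u\ge0$. Replacing $u$ by $\min(u,n)$ changes $H$ by at most $e^{-n}$. So Lemma 3 approximates $H$ on the whole half-line within $O(2^{-n})$, using $O(n)$ weights. With $G(u)=(1-u)/(1+u)$, we have
$$\begin{aligned}
\tanh t&=G\big(H(2\sigma(t))\big)-G\big(H(2\sigma(-t))\big), & \operatorname{sigmoid}(t)&=\tfrac12+\tfrac12\tanh(t/2),\\
\operatorname{softplus}(t)&=\sigma(t)+\ln\big(1+H(|t|)\big), & \operatorname{ELU}(t)&=\sigma(t)+H(\sigma(-t))-1,\\
\operatorname{SiLU}(t)&=\sigma(t)-|t|\,\frac{H(|t|)}{1+H(|t|)}, & e^{-t^2}&=H(|t|^2).
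\end{aligned}$$
In the last row, replace $|t|$ by $\min(|t|,n)$, at a cost of at most $ne^{-n}$. The functions applied to $H$ are fast and Lipschitz on $[0,1]$, and the products are covered by Lemma 3. Hence each activation can be approximated on $\mathbb R$ within $\delta$ using $O(\log(1/\delta))$ weights.

Replace every unit by such a subnetwork. Each original weight is then used a constant number of times. All the activations are 2-Lipschitz, so the error after layer $l$ satisfies $\delta_l\le2B\delta_{l-1}+\delta$, with $\delta_0=0$. The output error is at most $(2B)^{L+1}\delta$. Take $\delta=\varepsilon(2B)^{-L-1}$.

For the lower bound, each $\phi\in\mathcal A$ has an interval $I$ on which $\phi''$ is continuous and bounded away from zero. Apply Lemma 1 to $\sum_{i=1}^N\phi(x_i)$ on $I^N$. ∎

**Corollary 2 (Gaussian kernel machines).** *Let $f(x)=\sum_{i=1}^N\alpha_ie^{-\beta\|x-v_i\|^2}$ on $[-1,1]^d$, where $\beta>0$ and $\sum_i|\alpha_i|\le A$ with $A\ge1$. For $0<\varepsilon\le1/2$, a ReLU network approximates $f$ within $\varepsilon$ using*
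$$O\Big(Nd+(N+d)\log\frac{dA(1+\beta)}{\varepsilon}\Big)$$
*weights.*

*Proof.* Compute each $x_j^2$ once, within $\varepsilon/(2dA(1+\beta))$, and add the results. Form the $N$ quantities $\beta(\|x\|^2-2v_i\cdot x+\|v_i\|^2)$ with $O(Nd)$ weights. Apply $\sigma$ to each, and then approximate $H$ within $\varepsilon/(2A)$. Since $H$ is 1-Lipschitz, the weighted sum has error at most $\varepsilon$. ∎

## 5 Discussion

We have determined the optimal order of ReLU network size for every continuous tame function on a cube. Transcendental operations, implicit definitions, singularities and the number of variables affect only the constant in front of $\log(1/\varepsilon)$. In Theorem 1 that constant comes from quantifier elimination, and we have no useful bound on it. The constructions in Lemma 3 and Section 4 are explicit and do not use Lemma 7.

The restriction of $\exp$ to bounded intervals cannot simply be dropped from Theorem 1. A narrow network of depth $O(n)$ is $2^{O(n)}$-Lipschitz, so every fast function is Hölder continuous. The function $1/\ln(2/|x|)$, extended by zero at the origin, is continuous on $[-1,1]$ and definable from the unrestricted exponential. It is not Hölder continuous.

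For analytic functions of one variable that are not tame, a factor $\log\log(1/\varepsilon)$ remains between Theorem 2 and the lower bound. We do not know whether it can be removed, even for the error function used in the exact GELU activation.

## Appendix A: Facts About Definable Sets

Every set and function in the proof of Theorem 1 is definable in $\mathbb R_{\rm an}$, the real field with all restricted analytic functions. The following facts hold there.

**(F1)** A definable function on $\mathbb R^d$, or on a cube, is $C^2$ on finitely many connected definable open sets. The complement of their union in the domain is closed and has dimension less than $d$. This is cell decomposition (van den Dries and Miller, 1996).

**(F2)** If $Z\subset\mathbb R^d$ is definable and has dimension less than $d$, there are a direction and an integer $r$ such that every line in that direction meets $Z$ in at most $r$ points. This is the good directions lemma together with uniform finiteness (van den Dries, 1998, Chapters 7 and 3).

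**(F3)** As $t\to0^+$, a definable function of one variable is either eventually zero or asymptotic to $ct^q$, with $c\ne0$ and $q$ rational (van den Dries, 1986).

## Appendix B: Proof of Theorem 2

The construction uses fewer terms as the argument becomes smaller, as does the bit-burst method for holonomic functions (Chudnovsky and Chudnovsky, 1990). Here no differential equation is assumed.

*Initial expansion.* The function $z\mapsto f(\ln z)$ is analytic near $[1/e,e]$. By Bernstein's theorem, it is within $2^{-n}$ of a polynomial of degree at most $D$, where $D\ge2$ is a power of two and $n\le D=O(n)$. This polynomial is bounded on the interval independently of $n$. Its Chebyshev coefficients are therefore bounded, and its monomial coefficients have $\ell_1$ norm $2^{O(D)}$. It remains to approximate
$$P(t)=\sum_{k=0}^Dp_ke^{kt},\qquad \sum_k|p_k|\le2^{O(D)},\qquad |t|\le1 .$$

*The network.* Let $\Lambda_m=\{iD/m:i=-m,\dots,m\}$. The state consists of a number $t$ and a vector $(c_\lambda)_{\lambda\in\Lambda_m}$. Its value is
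$$V=\sum_{\lambda\in\Lambda_m}c_\lambda e^{\lambda t}.$$
An integer $A\ge4$ and a scale $\eta>0$ will be chosen below. Start with $m=D$, with $c_k=\eta p_k$ for $k\ge0$, and with $c_k=0$ for $k<0$. For $j=1,\dots,AD$, perform these operations.

1. **Fold.** For each $\lambda>0$, keep $c_\lambda+c_{-\lambda}$ fixed and replace $b_\lambda=c_\lambda-c_{-\lambda}$ by $s(t,b_\lambda)$. Then replace $t$ by $|t|$.
2. **Shift.** Replace $t$ by $t-2^{-j}$, and each $c_\lambda$ by $e^{\lambda2^{-j}}c_\lambda$.
3. **Thin.** If $j=A2^r$ with $r\ge1$ an integer, halve $m$, so that $m=D/2^r$. Let $L_\kappa$, for $\kappa\in\Lambda_m$, be the Lagrange basis polynomials of the new nodes. The new coefficients are $c'_\kappa=\sum_{\lambda\in\Lambda_{2m}}L_\kappa(\lambda)c_\lambda$.

After step $j$ we have $|t|\le2^{-j}$. The output is $\eta^{-1}\sum_\lambda c_\lambda$.

*Growth of the coefficients.* A fold does not increase $\|c\|_1$, because
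$$|c_\lambda|+|c_{-\lambda}|=\max\big(|c_\lambda+c_{-\lambda}|,\,|b_\lambda|\big).$$
All the shifts together multiply $\|c\|_1$ by at most $e^D$.

For thinning, rescale the new nodes to $0,\dots,2m$. For $x\in[l,l+1]$ with $l\in\{0,\dots,2m-1\}$,
$$\prod_{k\ne i}|x-k|\le(l+1)!\,(2m-l)!\le(2m)!.$$
So the $i$th basis polynomial is bounded by $\binom{2m}{i}$ on $[0,2m]$, and thinning multiplies $\|c\|_1$ by at most $4^m$. The successive new values of $m$ sum to less than $D$. Hence
$$\|c\|_1\le\eta\,2^{BD}$$
throughout, for a constant $B$ that depends on $f$ but not on $A$ or $\eta$.

*Error.* The odd part of $V$ is $\sum_{\lambda>0}b_\lambda\sinh\lambda t$. By Lemma 2, a fold changes $V$ by at most $De^D\|c\|_1^2$. A shift does not change $V$.

Thinning replaces $\lambda\mapsto e^{\lambda t}$ by its interpolant at $q=2m+1$ nodes in $[-D,D]$. At step $j=A2^r$, the interpolation error is at most
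$$e^D\frac{(2D|t|)^q}{q!}\le e^D\big(e\,2^r2^{-A2^r}\big)^q\le e^D2^{-A2^rq/2}\le e^D2^{-AD}.$$
Here we used $q!\ge(q/e)^q$, $q\ge2D/2^r$ and $e2^r\le2^{A2^r/2}$. So thinning changes $V$ by at most $e^D2^{-AD}\|c\|_1$.

At the end, $|t|\le2^{-AD}$, so $|V-\sum_\lambda c_\lambda|\le De^D2^{-AD}\|c\|_1$. The output therefore differs from $P$ by at most
$$AD^2e^D2^{2BD}\eta+(D+\log_2D)\,e^D2^{(B-A)D}.$$
A large constant $A$ and a sufficiently small $\eta$ make this at most $2^{-n}$.

*Size.* A fold and a shift together use $O(m)$ weights. The first $2A$ steps have $m=D$. The steps with $A2^r<j\le A2^{r+1}$ have $m=D/2^r$. Each of these $\log_2D$ groups costs $O(AD)$, for a total of $O(D\log D)$.

In a thinning, with the new nodes rescaled to $0,\dots,2m$, the discarded nodes are the half-integers between them. At such a node $x$,
$$L_i(x)=\frac{w(x)}{w'(i)\,(x-i)},\qquad w(x)=\prod_{k=0}^{2m}(x-k).$$
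The kept coefficients pass through unchanged. The contribution of the discarded ones is a product of a diagonal matrix, a Toeplitz matrix and another diagonal matrix. The fast Fourier transform applies this fixed linear map with a layered linear circuit of size $O(m\log m)$, and each real linear node costs two ReLUs. Summing over $m=D/2,D/4,\dots,1$ gives $O(D\log D)$.

The whole network has $O(n\log n)$ weights and error at most $2^{1-n}$. ∎
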